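\documentclass{elsarticle}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}
\numberwithin{theorem}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\trace}{trace}
\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\Q{\mathcal{Q}}
\def\F{\mathcal{F}}
\def\B{\mathcal{B}}
\def\SL{\mathrm{SL}}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\diamondsuit$\\}

\begin{document}
\begin{frontmatter}

\title{Sign-stability of nonlinear systems: universality and global stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sign-matrix is sign-stable when every real matrix with these signs is Hurwitz stable. We study what this implies for an autonomous system on $\R^n$ that has an equilibrium and whose Jacobian has the given signs at every point. Every irreducible sign-stable matrix of order $n\ge3$ is first shown to be dynamically universal: any smooth embedding of a ball in $\R^{n-1}$ with constant Jacobian determinant in $(0,1)$ can be approximated, in any $C^k$ norm, by Poincar\'e maps of polynomial systems with these signs. In particular, each such matrix allows attracting periodic orbits and horseshoes. The sign-matrices that force global asymptotic stability are then classified. For polynomial systems, they are the sign-stable matrices whose irreducible blocks have order at most two. For $C^1$ or $C^\infty$ systems, one more condition is necessary and sufficient: the part of the graph upstream of each block of order two must be a single, possibly empty, directed path. Applications to Metzler matrices and food chains are given.
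\end{abstract}

\begin{keyword}
Sign-stability; Global stability; Markus--Yamabe problem; Universal dynamics
\MSC[2020] 15B35, 34D23, 37C27
\end{keyword}

\end{frontmatter}

\section{Introduction}

Sign-stability was introduced in economics \cite{Quirk} and taken up in ecology \cite{May} to draw conclusions from the signs of interactions whose strengths are unknown. The sign-stable matrices were characterized in \cite{Jeffries}. Briat \cite{Briat} showed that, for Metzler matrices, the property amounts to a negative diagonal and an acyclic graph, and used this to obtain structural results for delayed, switched and nonlinear positive systems. The models that motivate the theory are nonlinear, and what is known about them is the sign of each partial derivative. This raises the following question. If the Jacobian of $f$ has the same sign-stable pattern at every point, is an equilibrium of $\dot x=f(x)$ globally asymptotically stable?

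This is a qualitative version of the Markus--Yamabe problem \cite{MY}, in which the Jacobian is only assumed to be Hurwitz stable everywhere. The answer is positive for triangular systems \cite{MY} and in the plane \cite{Olech}. It is also positive for special nonlinearities, such as Lotka--Volterra food chains \cite{Harrison}, and under quantitative conditions on the asymmetry of the interactions \cite{Angulo}. The Markus--Yamabe conjecture itself is false: there are polynomial examples with an unbounded solution in dimension three \cite{Cima}, and examples with a periodic orbit in dimension four \cite{Bernat}. The closest negative evidence for our question is the numerical example of Fitts \cite{Fitts}. Its structure, two damped oscillators in a negative feedback loop, is that of a sign-stable matrix of order four. We are not aware of an earlier classification of the sign-matrices for which the answer is positive.

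We answer the question for all sign-matrices, including those with zero diagonal entries. The first result, Theorem \ref{th:univ}, concerns an arbitrary irreducible sign-stable matrix of order $n\ge3$. The Poincar\'e maps of polynomial systems with these signs approximate every embedding of a ball in $\R^{n-1}$ with constant Jacobian determinant in $(0,1)$. The dimension $n-1$ is the largest possible, and volume contraction is to be expected because the divergence is negative. The result is in the spirit of Smale's theorem on competitive systems \cite{Smale}, but here the graph is a prescribed tree and every Jacobian is Hurwitz stable. The idea of building universal return maps from shears in rescaled coordinates is borrowed from Turaev \cite{Turaev}. The main work is to produce the shears without violating any sign.

The other two results are exact criteria. A sign-stable matrix forces global asymptotic stability of polynomial systems if and only if its irreducible blocks have order at most two (Theorem \ref{th:poly}). Thus a sign-stable matrix either makes all its polynomial systems globally stable or allows chaos. For $C^1$ systems, a block of order two can also be driven to infinity by inputs that decay to zero. This is impossible exactly when the part of the graph feeding the block is a directed path (Theorem \ref{th:smooth}).

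\textbf{Outline:} Definitions and two basic lemmas are collected in Section \ref{sec:prel}. Universality is proved in Section \ref{sec:univ}. Sections \ref{sec:poly} and \ref{sec:smooth} contain the two classifications, and Section \ref{sec:app} the applications.

\textbf{Notations:} The standard basis vectors are $e_i$, and $x_N$ is the restriction of $x$ to an index set $N$, extended by zero when needed. Linear forms are row vectors. Smooth means $C^\infty$, and GAS stands for globally asymptotically stable. Solutions are considered in forward time.

\section{Preliminaries}\label{sec:prel}

We follow the notation of \cite{Briat}.

\begin{define}
Let $\mathbb S=\{\ominus,0,\oplus\}$ and $A\in\mathbb S^{n\times n}$. The qualitative class $\Q(A)$ consists of the real matrices with the signs of $A$, and $\sgn(A)$ is its member with entries in $\{-1,0,1\}$. The graph $D_A$ has an edge $j\to i$ whenever $i\ne j$ and $A_{ij}\neq0$. We call $A$ sign-stable if all members of $\Q(A)$ are Hurwitz stable.
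\end{define}

\begin{define}
The set $\F(A)$ consists of the $C^1$ maps $f:\R^n\to\R^n$ with $f(0)=0$ and $Df(x)\in\Q(A)$ for all $x$. The set $\B(A)$ consists of the smooth maps, not necessarily vanishing at $0$, whose Jacobians lie in a compact subset of $\Q(A)$.
\end{define}

\begin{define}
A \textbf{component} is a strongly connected component of $D_A$. It is a \textbf{single} if it has one vertex and its diagonal entry is negative. It is a \textbf{pair} if it has two vertices, its off-diagonal entries have opposite signs, and its diagonal entries are nonpositive and not both zero. An \textbf{ancestor} of a component is a vertex outside it from which it can be reached.
\end{define}

\begin{lemma}[\cite{Quirk,Jeffries}]\label{lem:QR}
If $A$ is sign-stable, then each component is a tree whose edges are present in both directions, with opposite signs. Its diagonal entries are nonpositive and at least one is negative.
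\end{lemma}

Hence $A$ is sign-stable with irreducible blocks of order at most two if and only if all its components are singles or pairs.

\begin{lemma}\label{lem:approx}
Let $A$ be sign-stable and $f\in\B(A)$. On any compact set and for any $k\ge1$, $f$ is a $C^k$ limit of polynomial maps that have exactly one zero and whose Jacobian lies in $\Q(A)$ on all of $\R^n$.
\end{lemma}
\begin{proof}
Consider one coordinate of $f$ as a function of the $m$ variables on which it depends, and reverse signs so that it increases in each. Choose a basis $a_1,\ldots,a_m$ of linear forms with positive entries and put $\|x\|=\max_i|a_ix|$. For a large $R$, approximate the function on $\{\|x\|\le2R\}$ by a polynomial $P$ with positive partial derivatives there. Add $\sum_i(a_ix/R)^{2M+1}$ to $P$. Each partial derivative of this sum is at least $c(\|x\|/R)^{2M}$, with $c>0$ independent of $M$, and so exceeds $|\nabla P|$ on $\{\|x\|\ge2R\}$ for large $M$. The sum tends to zero in $C^k$ on $\{\|x\|\le R/2\}$.

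Since $Df^{-1}$ is bounded, $f$ is a diffeomorphism by Hadamard's theorem. Its zero is nondegenerate and persists under approximation. Finally, any map $g$ with Jacobian in $\Q(A)$ is injective, because $\Q(A)$ is convex and so $g(x)-g(x')=J(x-x')$ for some $J\in\Q(A)$.
\end{proof}

\section{Universality of irreducible sign-stable matrices}\label{sec:univ}

In this section $A$ is irreducible, sign-stable and of order $n\ge3$. We write $N(v)$ for the set of neighbors of $v$ in the tree and call $v$ \emph{inner} if $|N(v)|\ge2$. The plan is to modify a vector field in a thin tube around a periodic orbit, using the position along the orbit as a clock. The signs only permit high gain in one direction. Since this is negative feedback, it creates a fast oscillator, which will give access to both directions.

\subsection{Preliminary results}

Let $B\subset\R^{n-1}$ be compact and convex, with nonempty interior.

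\begin{define}\label{def:real}
A smooth map $\Phi:B\to\R^{n-1}$ is \textbf{realizable} in a class of vector fields if the following holds for every $k$ and $\eps>0$. There are a field $f$ in the class, an affine embedding $\iota:\R^{n-1}\to\R^n$, and an open disc $\Sigma\supset\iota(B)$ in $\iota(\R^{n-1})$ transverse to $f$, such that the first-return map $P$ to $\Sigma$ is defined on $\iota(B)$ and
\[
\|\iota^{-1}\circ P\circ\iota-\Phi\|_{C^k(B)}<\eps .
\]
\end{define}

Limits of realizable maps are realizable. Let $f\in\B(A)$ have an orbit $\gamma$ of minimal period $2\pi$, and put $J(t)=Df(\gamma(t))$. The equation $\dot\xi=J(t)\xi$ induces linear \emph{transition maps} between the spaces $V_t=\R^n/\R\dot\gamma(t)$. When taking limits, we identify nearby quotient spaces with a common transverse hyperplane.

\begin{define}
A \textbf{port} at time $s$ is a vertex $v$ together with a linear form $\ell$, with support $N$, such that
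\begin{enumerate}[(a)]
\item $\ell_u$ has the sign $A_{vu}$ for all $u\in N$, and $\ell\dot\gamma(s)=0$;
\item $\dot\gamma_N(s)\ne0$, and $\gamma_N(t)\ne\gamma_N(s)$ for $t\not\equiv s \pmod{2\pi}$.
\end{enumerate}
A \textbf{kick} at this port is the map of $V_s$ induced by the time-one flow of $\xi'=\vartheta(\ell\xi)e_v$, where $\vartheta$ is smooth, Lipschitz and nondecreasing.
\end{define}

If $v\notin N$, the kick is $\xi\mapsto\xi+\vartheta(\ell\xi)e_v$. For $u\in N$ with $\dot\gamma_u(s)\neq0$, the formula
\begin{equation}\label{eq:ell}
\ell(t)=\ell-\frac{\ell\dot\gamma(t)}{\dot\gamma_u(t)}\,e_u^T
\end{equation}
continues a port to nearby times, and also to $C^1$-close curves.

\begin{lemma}\label{lem:kick}
Insert finitely many kicks, at distinct times of $(0,2\pi)$, into the transition map from $V_0$ to $V_{2\pi}=V_0$. The resulting map is realizable in $\B(A)$.
\end{lemma}
\begin{proof}
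Consider one kick. As $B$ is compact, we may assume that $\vartheta$ is bounded. By (b), a small neighborhood $U$ of $\gamma_N(s)$ is visited only at times near $s$, and carries a smooth function $\tau$ with $\tau(\gamma_N(t))=t$. Put $\lambda(x_N)=\ell(\tau)(x_N-\gamma_N(\tau))$. On the curve we have $\lambda=0$ and $d\lambda=\ell(t)$, so $d\lambda$ has the signs of $\ell$ if $U$ is small. Let $\chi\ge0$ be supported in $U$ and equal to one near $\gamma_N(s)$. Let $b\ge0$ be a bump function of integral one concentrated near $s$. For each kick, add to $f_v$ the term
\[
r\,\chi(x_N)\,b(\tau(x_N))\,\vartheta\bigl(\lambda(x_N)/r\bigr).
\]
Its differential is $\chi b\vartheta'\,d\lambda+O(r)$, so the new field belongs to $\B(A)$ for small $r>0$.

In the variable $\xi=(x-\gamma(t))/r$, the equation converges as $r\to0$, with all derivatives on compact sets, to
\[
\dot\xi=J(t)\xi+\sum_{\rm kicks}b(t)\,\vartheta(\ell(t)\xi)\,e_v .
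\]
Take a small disc $\Sigma$ transverse to $\gamma$ at $\gamma(0)$. Points at distance $O(r)$ from $\gamma(0)$ first return to it at time $2\pi+O(r)$. The rescaled return map therefore converges to the time-$2\pi$ map of the last equation, followed by the projection along $\dot\gamma(0)$. It remains to shrink the supports of the functions $b$.
\end{proof}

\begin{lemma}\label{lem:SL2}
Let $(v,\ell)$ be a port at time $s$ with support $N(v)$. Write $J=J(s)$ and $q=\dot\gamma(s)$, take $u$ as in \eqref{eq:ell}, and put
\begin{equation}\label{eq:m}
m=\ell J-\frac{\ell Jq}{q_u}e_u^T,\qquad \Pi=\Span(e_v,Je_v),\qquad Z=\ker\ell\cap\ker m .
\end{equation}
Then $V_s=\Pi\oplus Z$. Every element of $G(v,\ell,J):=\SL(\Pi)\oplus\mathrm{id}_Z$ is a limit of transition maps over intervals shrinking to $s$, with five kicks inserted.
\end{lemma}
\begin{proof}
The form $m(t)=\dot\ell(t)+\ell(t)J(t)$ annihilates $\dot\gamma(t)$ and equals $m$ at $t=s$. We have $\ell e_v=0$ and, by Lemma \ref{lem:QR},
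\[
me_v=\ell Je_v=\sum_{w\in N(v)}\ell_wJ_{wv}<0 .
\]
This gives the splitting, at $s$ and at nearby times. Use on $V_t$ the coordinates $\lambda=\ell(t)\xi$, $\mu=m(t)\xi$ and $\zeta=C(t)\xi\in\R^{n-3}$, where $C(t)$ is smooth and annihilates $e_v$ and $J(t)e_v$. Then $\dot\lambda=\mu$. Since $(\dot C+CJ)e_v=0$, the equation for $\zeta$ does not contain $\mu$. Multiplying $\ell(t)$ by a positive function $\kappa(t)$ adds $2\dot\kappa/\kappa$ to the coefficient of $\mu$ in $\dot\mu$ and changes neither $\Pi$ nor $Z$. So we may assume that
\[
\dot\lambda=\mu,\qquad \dot\mu=a_1\lambda+a_2\zeta,\qquad \dot\zeta=a_3\lambda+a_4\zeta
\]
with bounded coefficients. Linear kicks act as $\mu\mapsto\mu-\sigma\lambda$, with any $\sigma\ge0$.

Let $g\in\SL_2(\R)$ have rows $g_1,g_2$, and write the polar angle of $g_1$ as $4\alpha$ with $\alpha\in[\pi/2,\pi)$. Put $P_0=(1,0)$, $P_4=g_1$, and $P_j=\rho(\cos j\alpha,\sin j\alpha)$ for $j=1,2,3$, with $\rho>0$ small. Let the row vector $Y(t)$ start at time $s$ and run along each segment $P_jP_{j+1}$ at constant speed, in time $\det(P_j,P_{j+1})$. Give it the velocity $(0,1)$ before the start and $g_2$ after the end. Then $\det(Y,\dot Y)=1$, so the jump of $\dot Y$ at $P_j$ has the form $-\sigma_jP_j$.

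Since $\cos\alpha\le0$, the radial velocity is negative at the beginning of each segment and positive at its end. At the end of the last segment it tends to $+\infty$ as $\rho\to0$. Hence all five $\sigma_j$ are positive for small $\rho$. Apply these kicks and define $z\in\R^2$ by $\lambda=Yz$, $\mu=\dot Yz$. Then $z$ is continuous at the kicks, and between them
\[
\dot z=(a_1Yz+a_2\zeta)(-Y_2,Y_1)^T,\qquad \dot\zeta=a_3Yz+a_4\zeta .
\]
The coefficients are bounded uniformly in $\rho$, and the total time is $O(\rho)$. So the map on $(z,\zeta)$ tends to the identity, and the map on $(\lambda,\mu,\zeta)$ tends to $g\oplus\mathrm{id}$.
\end{proof}

We next construct an orbit on which all inner vertices have ports at the same time.

\begin{lemma}\label{lem:base}
Let $\delta\in(0,1)$ and $t_0=\pi/2$. There is an $f\in\B(A)$ with an orbit $\gamma$ of minimal period $2\pi$ such that:
\begin{enumerate}[(a)]
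\item No entry of $q=\dot\gamma(t_0)$ is zero, and each inner vertex $v$ has a port at $t_0$ with support $N(v)$.
\item After one linear kick is inserted at a time other than $0$ and $t_0$, the transition map over one period has determinant $\delta$.
\item Let $\mathcal J$ be a sufficiently small open neighborhood of $J(t_0)$ among the matrices of $\Q(A)$ with the same diagonal. For any $J_1,\ldots,J_L\in\mathcal J$ there are fields $f^h\in\B(A)$ with $2\pi$-periodic orbits $\gamma^h$ such that, as $h\to0^+$, $\gamma^h\to\gamma$ in $C^1$, the transition maps converge uniformly, and $Df^h(\gamma^h(t_0+jh))\to J_j$ for each $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{A system with some couplings removed.} Label the vertices $0,\ldots,n-1$ and root the tree at an inner vertex $0$ having $1$ and $2$ among its children. After reversing some coordinates, parents act positively on children and children negatively on parents. Consider
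\begin{equation}\label{eq:base}
\dot x_0=-x_1-x_2,\qquad \dot x_w=\varphi_w(x_v)\quad\text{for each child $w$ of each vertex $v$},
\end{equation}
where the $\varphi_w$ are smooth, with derivatives between two positive constants. Take $\varphi_{1,2}(s)=s/2\pm(2s^2-1)/16$ for $|s|\le3/2$. The first three equations have the solution
\[
\gamma_0=\cos t,\qquad \gamma_{1,2}=\tfrac12\sin t\pm\tfrac1{32}\sin2t .
\]
At $t_0$ we have $\dot\gamma_0=-1$ and $\dot\gamma_{1,2}=\mp1/16$, and $\gamma_1+\gamma_2=1$ only at that time. Thus the root has a port as in (a).

Call a periodic function unimodal if it has exactly two critical points per period, both nondegenerate. Suppose that $\gamma_v$ is unimodal with $\dot\gamma_v(t_0)\ne0$. For each remaining child $w$ of $v$, choose $\varphi_w$ with $\int_0^{2\pi}\varphi_w(\gamma_v)\,dt=0$. Its zero can be placed anywhere in the interior of the range of $\gamma_v$. Hence $\gamma_w$ is unimodal and $\dot\gamma_w(t_0)$ can be given either sign. The curve $(\gamma_v,\gamma_w)$ is embedded, and this also holds for $w=1,2$. Indeed, if $\gamma_v$ takes the same value at two times, then $\varphi_w(\gamma_v)$ has a strict sign on one of the two open arcs between them.

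Let $v\ne0$ be inner, with parent $u$ and a child $w$. Choose $\dot\gamma_w(t_0)$ with the sign of $\dot\gamma_u(t_0)$. Since $A_{vu}=\oplus$ and $A_{vw}=\ominus$, there is a form $\ell$ with support $N(v)$, the required signs, and $\ell q=0$. Let $s$ be the other time with $\gamma_u(s)=\gamma_u(t_0)$. To have a port it suffices that $\int_{t_0}^s\varphi_w(\gamma_v)\,dt\ne0$. By embeddedness, $\gamma_v(s)\ne\gamma_v(t_0)$. So the occupation density of $\gamma_v$ over the arc from $t_0$ to $s$ jumps at the value $\gamma_v(t_0)$, whereas the density over a full period is continuous there. The two integrals are therefore independent linear functionals of $\varphi_w$, and a small change of $\varphi_w$ gives the inequality. Proceeding down the tree, we obtain (a) for \eqref{eq:base}.

\textbf{Restoring the couplings.} Introduce a parameter $p\in\R^n$. Add $p_0(x_1+x_2)+p_1(x_1^2-x_2^2)$, cut off for large $(x_1,x_2)$, to $\dot x_0$. Add $p_2$ to $\dot x_1$, $-p_2$ to $\dot x_2$, and $p_w$ to $\dot x_w$ for $w\ge3$. For the solution starting at $\gamma(0)$, the map $p\mapsto x(2\pi)$ has an invertible derivative at $0$. Indeed, $(x_0,x_1+x_2)$ is a harmonic oscillator, on which $p_0$ and $p_1$ act through the forcings $\sin t$ and $(\cos t-\cos3t)/32$. These have independent resonant parts. The dependence of $x_1-x_2$ and the other coordinates on the remaining parameters is triangular with nonzero diagonal.

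Now add $\eps\sgn(A)x$ to the field. For small $\eps>0$, the implicit function theorem gives $p=p(\eps)$ for which the orbit closes up. The resulting field $f$ lies in $\B(A)$. Its orbit, again denoted by $\gamma$, is $C^2$-close to the previous one, so (a), unimodality and embeddedness persist.

\textbf{Proof of (b).} The determinant over one period is $\exp(2\pi\eps\trace\sgn(A))$, which exceeds $\delta$ for small $\eps$. Take $w$ with $A_{ww}=\ominus$ and a neighbor $u$. The curve $(\gamma_w,\gamma_u)$ is embedded and $\dot\gamma_w\dot\gamma_u$ takes both signs. So there is a port $(w,\ell)$ with support $\{w,u\}$ on an open set of times. The kick with $\vartheta(s)=\sigma s$ has determinant $e^{\sigma\ell_w}$, which takes every value in $(0,1]$.

\textbf{Proof of (c).} Let the nonzero off-diagonal entries of $Df$ have modulus at least $2\kappa$, and let $\mathcal J$ have entrywise radius $\kappa$. For each edge $u\to v$, choose a smooth compactly supported $\beta_{vu}$ with $\max|\beta_{vu}'|<\kappa$ and $\beta_{vu}'(jq_u)=(J_j-J(t_0))_{vu}$ for $j=1,\ldots,L$. Add
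\[
h\,\beta_{vu}\bigl((x_u-\gamma_u(t_0))/h\bigr)
\]
to $f_v$. For $|p-p(\eps)|\le h$, the solution from $\gamma(0)$ stays within $O(h)$ of $\gamma$. As $\gamma_u(t_0)$ is a regular value of $\gamma_u$, the solution spends a time $O(h)$ in the supports of the new terms, which therefore move it by $O(h^2)$. By Brouwer's theorem, some $p=p(\eps)+O(h^2)$ closes the orbit. This defines $f^h$ and $\gamma^h$.

We have $\gamma^h(t_0+jh)=\gamma(t_0)+jhq+O(h^2)$, which gives the limits $J_j$. The Jacobians along $\gamma^h$ are bounded and converge to $J(\cdot)$ in $L^1$, so the transition maps converge.
\end{proof}

\begin{lemma}\label{lem:gen}
Let $V=\R^n/\R q$. The groups $G(v,\ell,J)$, where $v$ is inner, $(v,\ell)$ is a port at $t_0$ with support $N(v)$, and $J\in\mathcal J$, generate $\SL(V)$.
\end{lemma}
\begin{proof}
We use McLaughlin's theorem \cite{McL}. Over $\R$, it says that an irreducible subgroup of $\SL(V)$ generated by groups of transvections $\{I+s\,e\ell:s\in\R\}$, $\ell e=0$, is either $\SL(V)$ or the symplectic group of a nondegenerate alternating form. Our group is generated in this way.

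Let $W\subset V$ be an invariant subspace. For each $(v,\ell,J)$, either $\Pi\subset W$ or $W\subset Z$. Suppose that $e_v\in W$ for an inner $v$. As $me_v\ne0$, we get $Je_v\in W$ for all $J\in\mathcal J$, and hence $e_w\in W$ for all $w\in N(v)$. Continuing along the tree gives $W=V$.

Otherwise $W\subset Z$ for all $(v,\ell,J)$. Let $\eta$ represent an element of $W$. The ports at $v$ span the forms supported on $N(v)$ that annihilate $q$, so $\eta_w/q_w$ is constant on $N(v)$. It is thus constant on each of the two color classes of the tree. Subtracting a multiple of $q$, we may assume that $\eta$ vanishes on the class containing $N(0)$. For $v=0$ we then have $0=m\eta=\ell J\eta$ for all $J\in\mathcal J$. Varying $J_{10}$ gives $\eta_0=0$, so $\eta=0$. The group is therefore irreducible.

If $n=3$, the two possibilities coincide. Let $n\ge4$ and suppose that the group is symplectic. Then the direction of a transvection determines its fixed hyperplane, and $\Pi$ is the symplectic orthogonal of $Z$. If some $v$ has three or more neighbors, the transvections $I+e_v\ell$ with nonproportional forms $\ell$ contradict the first fact. Otherwise the tree is a path, and some vertex lies outside $\{0\}\cup N$, where $N=N(0)$. Take $v=0$ and add a small multiple of $q_Ne_0^T$ to $J$. This preserves $\ell J$ and hence $Z$, so it must preserve $\Pi$. It follows that $q_N=ae_0+bJe_0+cq$ for some $a,b,c$. The outside vertex gives $c=0$, and applying $\ell$ gives $b=0$. But $q_N$ is not a multiple of $e_0$.
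\end{proof}

A \emph{shear} is a map $\eta\mapsto\eta+\theta(\ell\eta)e$ with $\ell e=0$ and $\theta$ smooth. The last lemma is a known consequence of Anders\'en's argument \cite{Andersen}; see also \cite{Turaev}. We recall the proof.

\begin{lemma}\label{lem:shear}
A smooth embedding $\Psi$ of a neighborhood of $B$ with $\det D\Psi=1$ is, for each $k$, a $C^k(B)$ limit of compositions of shears.
\end{lemma}
\begin{proof}
Translations and elements of $\SL_{n-1}(\R)$ are compositions of shears, so we may assume that $0\in B$, $\Psi(0)=0$ and $D\Psi(0)=I$. On a convex neighborhood $U$ of $B$, the volume-preserving embeddings $\Psi_t(\eta)=\Psi(t\eta)/t$ join the identity to $\Psi$. Their velocity field is divergence-free on the contractible set $\Psi_t(U)$, so its contraction with the volume form is exact. Approximating a primitive by a polynomial form, we approximate the velocity on compact sets by a divergence-free polynomial field.

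The homogeneous divergence-free fields of degree $j$ form an irreducible representation of $\SL_{n-1}(\R)$, so they are spanned by the conjugates of $\eta_2^je_1$. The flows of these conjugates are shears. Subdividing time and applying the Lie--Trotter formula, which converges in $C^k$ on compact sets, finishes the proof.
\end{proof}

\subsection{Main results}

\begin{theorem}[Universality]\label{th:univ}
Let $A\in\mathbb S^{n\times n}$ be irreducible and sign-stable, with $n\ge3$. Let $\Phi$ be a smooth embedding of a neighborhood of $B$ into $\R^{n-1}$ with $\det D\Phi\equiv\delta\in(0,1)$. Then $\Phi$ is realizable in the class of polynomial fields in $\F(A)$.
\end{theorem}
\begin{proof}
Take the orbit of Lemma \ref{lem:base} and identify $V_0$ with $\R^{n-1}$. Let $T_1:V_0\to V$ and $T_2:V\to V_0$ be the transition maps over $[0,t_0]$ and $[t_0,2\pi]$, including the kick of Lemma \ref{lem:base}(b). The embedding $T_2^{-1}\Phi T_1^{-1}$ has determinant one. By Lemma \ref{lem:shear}, it suffices to realize $T_2\Psi T_1$ when $\Psi$ is a composition of shears.

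Fix a port $(0,\ell)$ at $t_0$ with support $N(0)$. Each shear is conjugate under $\SL(V)$ to one of the form $\eta\mapsto\eta+\theta(\ell\eta)e_0$. On a compact interval, $\theta$ is the sum of a linear function and a nondecreasing one. By Lemma \ref{lem:gen}, we can therefore write $\Psi=\Psi_L\circ\cdots\circ\Psi_1$ near $T_1B$, where each $\Psi_j$ is a kick at $(0,\ell)$ or belongs to some $G(v_j,\ell_j,J_j)$. In the first case, put $J_j=J(t_0)$.

Apply Lemma \ref{lem:base}(c) to $J_1,\ldots,J_L$. By \eqref{eq:ell}, the ports continue to ports of $\gamma^h$ at the times $t_0+jh$. The splitting \eqref{eq:m} depends continuously on $(\ell,J,q)$. So at time $t_0+jh$ there is a map $\Psi_j^h$ of the same type as $\Psi_j$, with $\Psi_j^h\to\Psi_j$. For fixed $h$, Lemmas \ref{lem:kick} and \ref{lem:SL2} show that the transition map of $\gamma^h$ over one period, with the $\Psi_j^h$ and the kick of (b) inserted, is realizable in $\B(A)$. As $h\to0$, these maps converge to $T_2\Psi T_1$.

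Hence $\Phi$ is realizable in $\B(A)$. Lemma \ref{lem:approx} makes the field polynomial, and a translation moves its zero to the origin.
\end{proof}

\begin{corollary}\label{cor:chaos}
For every irreducible sign-stable $A$ of order $n\ge3$, the class $\F(A)$ contains a polynomial field with an attracting periodic orbit and one with a suspended horseshoe. If $n\ge4$, it also contains one with a hyperbolic strange attractor.
\end{corollary}
\begin{proof}
For the first claim, take $\Phi(\eta)=\eta/2$. For the second, take the H\'enon map $(\eta_1,\eta_2)\mapsto(\eta_2,a-\eta_2^2-\eta_1/2)$ with $a$ large \cite{DN}, times a linear contraction in any remaining variables. For the third, let $g$ be an orientation-preserving embedding of a disc with a Plykin attractor, and take
\[
\Phi(\eta,\zeta)=\bigl(g(\eta),\ c\,(\det Dg(\eta))^{-1/(n-3)}\zeta\bigr),\qquad\zeta\in\R^{n-3},
\]
with $c>0$ small. All three invariant sets are hyperbolic and persist under $C^1$ perturbations \cite{KH}.
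\end{proof}

\section{Global sign-stability of polynomial systems}\label{sec:poly}

We turn to matrices whose components are singles and pairs. The equations of a pair can be written as
\begin{equation}\label{eq:pair}
\dot x=F(x,y,u),\quad \dot y=G(x,y,u),\qquad F_y>0>G_x,\quad F_x,G_y\le0,\quad F_x+G_y<0,
\end{equation}
where $u$ collects the ancestors. The \emph{quarter turn} $(x,y)\mapsto(y,-x)$ preserves this form.

\subsection{Preliminary results}

\begin{lemma}\label{lem:cascade}
Let all components of $A$ be singles or pairs, and let $f\in\F(A)$. Suppose that the ancestors $u(t)$ of a component tend to zero. Then $u$ and $\dot u$ decay exponentially. If the component is a single, its coordinate tends to zero. If it is a pair, its coordinates tend to zero provided that they are bounded.
\end{lemma}
\begin{proof}
The ancestors form an autonomous system with a Hurwitz stable linearization, which gives the first claim. For a single $\dot x=F(x,u)$, we have $d|x|/dt\le|F(0,u(t))|$, so $x$ is bounded. In both cases the $\omega$-limit set is a compact invariant set of the system with $u=0$. The origin of that system is GAS, so the limit set is $\{0\}$. For a pair, this last fact is Olech's theorem \cite{Olech}: an equilibrium of a planar $C^1$ field is GAS if the Jacobian has everywhere negative trace, positive determinant and nonzero off-diagonal entries.
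\end{proof}

We shall use the following identity twice. Consider $\dot x=F(x,y,t)$, $\dot y=G(x,y)$, and suppose that $G(\cdot,y)$ has a zero $x_*(y)$ for all $y$ in an interval containing a number $Y$. Put
\begin{equation}\label{eq:E}
E(x,y,t)=-\int_{x_*(y)}^xG(s,y)\,ds+\int_Y^yF(x_*(s),s,t)\,ds .
\end{equation}
Along solutions,
\begin{equation}\label{eq:dE}
\dot E=-G(x,y)\int_{x_*(y)}^x(F_x+G_y)(s,y,t)\,ds+\int_Y^yF_t(x_*(s),s,t)\,ds .
\end{equation}
With the signs in \eqref{eq:pair}, the first term of \eqref{eq:E} is nonnegative, and the first term of \eqref{eq:dE} is negative unless $G=0$.

\begin{lemma}\label{lem:polybounded}
Let $F$ and $G$ in \eqref{eq:pair} be polynomials, each of whose first partial derivatives is everywhere nonnegative or everywhere nonpositive. If $u$ is $C^1$ and $\int_0^\infty|\dot u|\,dt<\infty$, then every solution of \eqref{eq:pair} is bounded.
\end{lemma}
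\begin{proof}
\textbf{Leading terms.} Let $a,b$ be the degrees of $F$ in $x,y$, and let $c,d$ be those of $G$. For any positive weights on $(x,y)$, the leading part of $F$ is a limit of rescalings of $F$, so it has the same weak monotonicities. For generic weights it is one nonconstant monomial $\kappa(u)x^iy^j$. If $i,j\ge1$, monotonicity in $x$ makes $j$ even, while monotonicity in $y$ makes $j$ odd. So the monomial is a pure power, necessarily odd, and monotonicity in $u$ makes $\kappa$ constant.

It follows that $F$ contains $\alpha y^b$, with $b$ odd and $\alpha>0$ constant. If $a>0$, then $a$ is odd, $x^a$ has a constant negative coefficient, and all monomials satisfy $i/a+j/b\le1$. Those with equality sum to an odd function of $(x,y)$ that is monotone in each entry of $u$, and hence independent of $u$. The corresponding facts hold for $G$, which contains $-\beta x^c$ with $\beta>0$. All estimates below are uniform for $u$ in a compact set containing the input.

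\textbf{Case 1: $a(b+1)>b(c+1)$.} For large $Y$, put $X=KY^{b/a}$. If the constant $K$ is large, then $F(X,y,u)<0<F(-X,y,u)$ for $|y|\le Y$. Fix $X_0>0$ with $G(X_0,0,u)<0<G(-X_0,0,u)$. Cut two corners from $[-X,X]\times[-Y,Y]$, along the segment from $(-X,Y/2)$ to $(X_0,Y)$ and along its reflection in the origin. The field points inward on the horizontal and vertical sides of this hexagon. The first segment has slope at least $Y/(4X)$, and on it
\[
F\ge F(X_0,Y/2,u)\ge Y^b/C,\qquad G\le G(-X,0,u)\le CX^c .
\]
Since $X^{c+1}=o(Y^{b+1})$, the field points inward there too, and likewise on the opposite side. These forward invariant hexagons exhaust the plane. A quarter turn covers the case $d(c+1)>c(b+1)$.

In the remaining cases, give $x,y$ the weights $b+1,c+1$. The leading parts $F^*,G^*$ contain $\alpha y^b$ and $-\beta x^c$. They do not depend on $u$, and they form a weighted homogeneous vector field of degree $bc-1$.

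\textbf{Case 2: $F^*_x+G^*_y\not\equiv0$.} Form \eqref{eq:E} for $(F^*,G^*)$ with $Y=0$. Here $x_*$ is unique, continuous and nonincreasing, with $x_*(0)=0$, so $E$ is positive definite and proper. Since $x_*(y)$ is the unique minimizer of $x\mapsto-\int_0^xG^*(s,y)\,ds$, the envelope theorem shows that $E$ is $C^1$ and satisfies \eqref{eq:dE}. Thus $\dot E\le0$, with equality only where $G^*=0$ or on finitely many horizontal lines. A solution with $\dot E\equiv0$ has constant $y$, hence constant $x$, and so is the origin. By LaSalle's principle, the leading field is GAS.

By Rosier's theorem \cite{Rosier}, a continuous GAS weighted homogeneous field has a homogeneous $C^1$ Lyapunov function with negative definite derivative. Terms of lower weight are negligible at infinity. So this function decreases along \eqref{eq:pair} outside a compact set.

\textbf{Case 3: $F^*=\alpha y^b$ and $G^*=-\beta x^c$.} Put $x=\rho^{-(b+1)}\cos\theta$ and $y=\rho^{-(c+1)}\sin\theta$. Then
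\[
\dot\rho=\rho^{2-bc}H_1(\rho,\theta,u),\qquad\dot\theta=\rho^{1-bc}H_2(\rho,\theta,u),
\]
where $H_1,H_2$ are smooth up to $\rho=0$ and $H_2<0$ for small $\rho$. Freeze $u$, and let $R(s;\rho,\theta,u)$ be the value of $\rho$ after the orbit has turned through the angle $s\in[0,2\pi]$. It equals $\rho$ times a smooth positive function. Moreover, $R(2\pi)\ge\rho$. Otherwise one turn of the orbit and an arc of a curve $\theta=\mathrm{const}$ would bound a region with positive outward flux, although the divergence is negative.

The function $W=\int_0^{2\pi}R\,ds$ is comparable to $\rho$, and $\partial_u\log W$ is bounded. Along the frozen flow its derivative is $|\dot\theta|(R(2\pi)-\rho)\ge0$. Along \eqref{eq:pair} we therefore have $\frac{d}{dt}\log W\ge-C|\dot u|$ as long as $\rho$ is small. Hence $\rho$ stays away from zero.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{th:poly}
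For $A\in\mathbb S^{n\times n}$, the assertions below are equivalent:
\begin{enumerate}[(a)]
\item The origin is GAS for every polynomial $f\in\F(A)$.
\item $A$ is sign-stable, and for every $f\in\F(A)$ all bounded solutions tend to the origin.
\item $A$ is sign-stable, and no polynomial $f\in\F(A)$ has a nonconstant periodic solution.
\item Every component of $A$ is a single or a pair.
\end{enumerate}
If $A$ is sign-stable and (d) fails, then some polynomial $f\in\F(A)$ has a suspended horseshoe.
\end{theorem}
\begin{proof}
\textbf{Proof of (d) $\Rightarrow$ (a), (b).} The matrix is sign-stable, so the origin is locally exponentially stable. Treat the components in topological order. Lemma \ref{lem:cascade} gives (b), and together with Lemma \ref{lem:polybounded} it gives (a).

\textbf{Proof that (a) and (b) each imply (c).} Linear fields show that (a) implies sign-stability. The rest is immediate.

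\textbf{Proof of (c) $\Rightarrow$ (d) and of the last claim.} Let $A$ be sign-stable and violate (d). By Lemma \ref{lem:QR}, some component has at least three vertices. Place on it a field from Corollary \ref{cor:chaos}, and take all other terms linear, with the coefficients of $\sgn(A)$. The ancestors can be kept at zero. The remaining coordinates form a Hurwitz stable linear system driven by the component, with a unique bounded response to each bounded entire solution. So the periodic orbit, or the horseshoe, lifts to the full system.
\end{proof}

\section{Global sign-stability of $C^1$ systems}\label{sec:smooth}

Lemma \ref{lem:polybounded} fails for smooth functions, and the way in which a pair is driven becomes relevant.

\subsection{Preliminary results}

\begin{define}
A pair is \textbf{path-fed} if at most one edge enters it from outside, and each of its ancestors is a single with at most one incoming edge.
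\end{define}

The ancestors of such a pair form a directed path, which may be empty. Outgoing edges are not restricted.

\begin{lemma}\label{lem:path}
Let $f\in\F(A)$. The coordinates of a path-fed pair are bounded along every solution of the system formed by the pair and its ancestors.
\end{lemma}
\begin{proof}
The ancestors tend to zero by Lemma \ref{lem:cascade}. Let $[0,T)$ be the maximal interval of existence for \eqref{eq:pair}.

\textbf{One bound suffices.} Suppose that $y\le Y$. Where $x\ge0$ we have $\dot x\le F(0,Y,u)\le C$, so $x$ is bounded above if $T<\infty$. If $T=\infty$, choose $\eta>0$ with $G(1,-\eta,0)<0$, and note that $F(0,-\eta,0)<0$. For large $t$ and $x\ge1$, we then have $\dot y\le-c<0$ if $y\ge-\eta$, and $\dot x<0$ if $y\le-\eta$. During a stay in $\{x\ge1\}$, $x$ can thus increase only for a bounded time, so again it is bounded above. By quarter turns, an upper bound on any one of $y,x,-y,-x$ bounds the solution.

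\textbf{The input is piecewise monotone.} Let $z_1\to\cdots\to z_m$ be the ancestors. The sign of $\dot z_1$ is constant, and $\ddot z_{i+1}=a_i(t)\dot z_{i+1}+b_i(t)\dot z_i$ with $b_i$ of fixed sign. So $e^{-\int a_i}\dot z_{i+1}$ is monotone wherever $z_i$ is monotone. By induction, $[0,\infty)$ splits into finitely many intervals on which $z_m$ is monotone. After quarter turns, we may assume that $G$ does not depend on the input and that $F(x,y,u(t))$ is nondecreasing in $t$ on some $[t_0,T)$. This also holds if there are no ancestors.

\textbf{Conclusion.} Suppose that $y$ is not bounded above. If $y$ is eventually nondecreasing, then eventually $y>0$ and $G\ge0$. This forces $x\le0$, which contradicts the first step. Otherwise there is a time $s$ with $\dot y(s)<0$ such that the maximum $Y$ of $y$ over $[t_0,s]$ is attained at an interior time $t_1$. Let $t_2>s$ be the first return of $y$ to $Y$.

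On $[t_1,t_2]$, both the maximum and the minimum of $y$ are attained at points where $G=0$. By monotonicity of $G$, the zero $x_*(y)$ exists for all intermediate values. In \eqref{eq:E} we have $E=0$ at $t_1$ and $E\ge0$ at $t_2$. But $y\le Y$ and $F_t\ge0$, so \eqref{eq:dE} gives $\dot E\le0$, strictly at time $s$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:escape}
Let all components of $A$ be singles or pairs, and suppose that some pair is not path-fed. Then some smooth $f\in\F(A)$ has a solution that does not tend to the origin.
\end{lemma}
\begin{proof}
Only the pair and its ancestors matter, and the other equations are taken linear. We start from
\[
\dot x=y-\eps_1x+L_1u,\qquad \dot y=-x-\eps_2y+L_2u,
\]
with linear forms $L_1,L_2$ of the required signs. The numbers $\eps_i\ge0$ are so small that the unforced flow is close to a rotation for times in $[0,5]$. We shall add infinitely many smooth monotone terms that vanish near the origin. Their supports leave every compact set, so the sum lies in $\F(A)$.

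We use the following observation. If a sign-matrix has only singles, then any vector $u^*$ without zero entries is an eigenvector, for the eigenvalue $-1$, of a member of its qualitative class. Indeed, one can take the off-diagonal entries small and solve for the diagonal.

\textbf{Choice of the input.} At least one of the following cases occurs. In (i)--(iii), quarter turns and sign reversals let us assume that the relevant edges enter $x$ and are positive.

(i) \emph{Some ancestor lies in a pair.} Take a shortest path from that pair to ours, ending with $z\to x$. Give the upstream pair eigenvalues $-\lambda\pm i\omega$ with $\omega$ large. Among the other edges between ancestors, give those of the path unit weights and the rest small weights. By continuity from zero weights, the corresponding eigenvector has a nonzero $z$-entry. So there is a solution with $z=e^{-\lambda t}\cos\omega t$.

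(ii) \emph{All ancestors are singles, only one edge $z\to x$ enters, and some ancestor has two incoming edges.} Go backward from $z$ to the first vertex $w$ with at least two incoming edges. We may write the equations along $w=z_0\to\cdots\to z_k=z$ as $\dot z_i=-z_i+z_{i-1}$. Let the ancestors of $w$ follow $e^{-t}u^*$, with signs and weights chosen so that their linear contributions to $\dot w$ cancel. Let $p$ be one of these inputs and add a term $h(p)$, so that $\dot w=-w+h(p)$ along the solution. Define $h$ near $0$ by
\[
h(u_p^*e^{-t})=\Bigl(\frac{d}{dt}+1\Bigr)^{k+1}\bigl(e^{-t^2}\cos\omega t\bigr),
\]
and by zero on the other side of $0$. This function is smooth and flat at $0$, so it can be cut off with an arbitrarily small derivative. Starting at a large time, we obtain a solution with $z=e^{-t^2}\cos\omega t$.

(iii) \emph{All ancestors are singles, and two edges $z\to x$, $z'\to x$ enter the same vertex.} Take $u=e^{-t}u^*$ with $z=e^{-t}$ and $z'=-e^{-t}$.

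(iv) \emph{All ancestors are singles, and edges enter both $x$ and $y$.} Take $u=e^{-t}u^*$.

\textbf{Escape in cases (i)--(iii).} In (i) and (ii), call $s$ admissible if it is a positive local maximum of $z$. Such a maximum is strict and exceeds all later values. In (iii), call every time admissible. For large $\omega$, every interval of length $1/2$ contains an admissible time.

For each admissible $s$ there is a $\delta_0>0$ with the following property. For all small $\delta>0$, there is a smooth $\Theta(u)\ge0$ with $\Theta(u(s))>0$ and
\[
\Theta(u(t))=0\qquad\text{for } t\in[s-\delta_0,s-\delta]\cup[s+\delta,\infty).
\]
In (i) and (ii) it is a nondecreasing function of $z$. In (iii) it is a product of nonnegative nondecreasing functions of $z$ and of $z'$.

Suppose that $s$ is admissible, $y(s)>2$, and $y(s)$ exceeds all earlier values of $y$. A large initial condition provides such a time. Choose a nondecreasing $\psi(y)$ that equals one near $y(s)$, and vanishes below $y(s)-1$ and at all values taken before $s-\delta_0$. Add $c\,\psi(y)\Theta(u)$ to $\dot x$, where $c\int_{s-\delta}^{s+\delta}\Theta\,dt=M$. Along the solution, this term acts only during $(s-\delta,s+\delta)$. As $\delta\to0$, its effect tends to a jump of $x$ by $M$.

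For large $M$ and then small $\delta$, the curve $t\mapsto(x,y)(s+t)/M$ is $C^1$-close to $(\cos t,-\sin t)$ on $[\delta,5]$. So at an admissible time in $[s+4,s+9/2]$, the value of $y$ exceeds $y(s)+1$ and all earlier values. Repeating the step makes $y$ unbounded.

\textbf{Escape in case (iv).} Choose an edge into each of $x$ and $y$. Their contributions to $\dot x$ and $\dot y$ are strictly monotone in time. After quarter turns, the first increases and the second decreases. Let $\psi$ be nondecreasing, zero on $(-\infty,0]$ and one on $[1,\infty)$. For any smooth switch $\theta(t)$ rising from zero to one during a compact interval, we may add
\[
c\,\theta(t)\psi(y-k)\ \text{ to }\dot x,\qquad\text{or}\qquad -c'\theta(t)\psi(x-k)\ \text{ to }\dot y,
\]
since $\theta$ is a smooth function of the relevant input with the permitted monotonicity.

Suppose that $y(s)>k+1$ for some $k\ge1$, and switch on the first term just after $s$. While $x\le k+2$, the coordinate $y$ stays above $k+1$ for a time independent of $c$. So for large $c$ we reach $x>k+2$. Now switch on the second term. By the same argument, for any $M$ and large $c'$, the coordinate $y$ falls below $-M$ while $x>k+1$. It stays there as long as $x\ge k+1$. If $x\ge k+1$ forever, we are done.

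Otherwise $x$ crosses $[k,k+1]$ in a time $O(1/M)$ and reaches $k$ with $y\le-M/2$. The second term vanishes for $x\le k$, and all other added terms are bounded independently of $M$. Hence, for large $M$, the solution divided by its current size follows $(-\sin t,-\cos t)$ closely for $t\in[0,3]$, with $x\le k$. It ends with $y>k+2$. Repeating the step with $k+1$ makes $y$ unbounded.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{th:smooth}
For $A\in\mathbb S^{n\times n}$, the assertions below are equivalent:
\begin{enumerate}[(a)]
\item The origin is GAS for every $f\in\F(A)$.
\item The origin is GAS for every smooth $f\in\F(A)$.
\item Every component of $A$ is a single or a path-fed pair.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (a) implies (b). Under (b), all components are singles or pairs by Theorem \ref{th:poly}, and the pairs are path-fed by Lemma \ref{lem:escape}. Under (c), the origin is locally exponentially stable. Lemmas \ref{lem:cascade} and \ref{lem:path}, applied in topological order, show that it attracts every solution.
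\end{proof}

\subsection{Example}

The sign-stable matrices
\[
A_1=\begin{bmatrix}\ominus&0&0\\ \oplus&\ominus&\oplus\\0&\ominus&\ominus\end{bmatrix},\qquad
A_2=\begin{bmatrix}\ominus&0&0\\ \oplus&\ominus&\oplus\\ \oplus&\ominus&\ominus\end{bmatrix},\qquad
A_3=\begin{bmatrix}\ominus&\ominus&0\\ \oplus&\ominus&\oplus\\0&\ominus&\ominus\end{bmatrix}
\]
illustrate the three possibilities. Every field in $\F(A_1)$ is GAS. Every polynomial field in $\F(A_2)$ is GAS, but some smooth field has an unbounded solution. The class $\F(A_3)$ contains polynomial fields with attracting periodic orbits and with horseshoes.

\section{Applications}\label{sec:app}

\subsection{Metzler matrices}

A Metzler sign-matrix has no pairs. If it is sign-stable, all its components are singles, which is the acyclicity condition of \cite{Briat}. For these matrices, the conditions of Theorems \ref{th:poly} and \ref{th:smooth} both reduce to sign-stability, and we recover the triangular case of \cite{MY}. Theorem \ref{th:smooth} shows that path-fed pairs are the only feedback loops that can be added to this class while keeping global stability for all $C^1$ systems.

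\subsection{Food chains}

Consider population models $\dot N_i=N_ig_i(N)$. For a Lotka--Volterra food chain, in which $g$ is affine and the basal species is self-limited, a positive equilibrium attracts all positive solutions \cite{Harrison}. The signs of the interactions do not account for this.

\begin{proposition}
Let $A$ be irreducible and sign-stable of order $n\ge3$, for instance the sign-matrix of a food chain with at least three levels and a self-limited basal species. There is a smooth $g$ with $Dg\in\Q(A)$ everywhere for which the model has a unique positive equilibrium, which is locally exponentially stable, and also an attracting positive periodic orbit. The periodic orbit may be replaced by a suspended horseshoe.
\end{proposition}
\begin{proof}
Take $f$ from Corollary \ref{cor:chaos}. Let $L:\R\to\R$ be smooth, with $L'>0$ and $L=\log$ on a sufficiently large compact interval of $(0,\infty)$. Put $g(N)=f(L(N_1),\ldots,L(N_n))$. Then $Dg\in\Q(A)$ and $g$ is injective. On a box containing the equilibrium and the invariant set, the change of variables $x_i=\log N_i$ turns the model into $\dot x=f(x)$.
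\end{proof}

\end{document}
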